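# Almost Invisible Fields for the Non-Abelian X-Ray Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a simple surface and $n\ge3$. We construct smooth fields $\Phi:M\to\mathfrak{so}(n)$, supported in any prescribed open set, with supremum norm of order $\kappa$ and $L^2$-norm of order $\sqrt\kappa$, whose scattering data $C_\Phi$ lie within $e^{-c\kappa}$ of the identity in any prescribed $C^k$-norm. The inverse of the injective map $\Phi\mapsto C_\Phi$ is therefore not continuous from $C^\infty$ to $L^2$, and the stability estimate of Monard, Nickl and Paternain needs an a priori bound on both of the fields that it compares.

On the Euclidean disc, the setting of polarimetric neutron tomography, such fields produce strict local minima of the least squares functional that are not global. For rescaled Matérn priors of regularity $\alpha>3$ and $N$ noisy measurements, we show that the pCN algorithm started at zero then stays near zero for $\exp(cN^{1/(\alpha+1)})$ steps with high probability, whatever its step sizes. The posterior mean meanwhile converges to the large true field.

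## 1 Introduction

### 1.1 Stability of non-Abelian X-ray transforms

Let $(M,g)$ be a simple surface, that is, a Riemannian disc with strictly convex boundary and no conjugate points. Its maximal geodesics $\gamma:[0,t_\gamma]\to M$ are indexed by the set $\partial_+SM$ of inward unit vectors at the boundary. A field $\Phi:M\to\mathfrak{so}(n)$ has *scattering data* $C_\Phi:\partial_+SM\to SO(n)$, given by
$$C_\Phi(\gamma)=U(0),\qquad \dot U+\Phi(\gamma(t))U=0,\qquad U(t_\gamma)=\mathrm{id}.$$

Paternain, Salo and Uhlmann [18] proved that $\Phi\mapsto C_\Phi$ is injective. Earlier results concern small fields [21] and the Euclidean case [6, 16]. Monard, Nickl and Paternain [13, Theorem 2.1] obtained the quantitative version
$$\|\Phi-\Psi\|_{L^2(M)}\le c(\Phi,\Psi)\,\|C_\Phi C_\Psi^{-1}-\mathrm{id}\|_{H^1(\partial_+SM)},\tag{1.1}$$
with a constant that grows exponentially in the larger of the two $C^1$-norms.

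There are reasons to hope for more. The solutions $U$ are orthogonal, so they do not grow. For $n=2$, Mukhometov's estimate [14] gives (1.1) with a constant independent of the fields. In the statistical application, $\Psi$ is the fixed true field and $\Phi$ is a posterior draw, and the dependence of the constant on $\Phi$ is the reason why the prior is shrunk towards zero [13, Remark 3.5]. One would thus like a constant that depends on $\Psi$ alone, even at the price of more derivatives on the data and a weaker modulus of continuity. Our main result rules this out.

**Theorem 1.1.** *On every simple surface and for every $n\ge3$ there are $\Phi_j\in C_c^\infty(M^{int},\mathfrak{so}(n))$ such that*
$$C_{\Phi_j}\to\mathrm{id}\ \text{ in }C^\infty(\partial_+SM),\qquad \|\Phi_j\|_{L^2(M)}\to\infty .$$

Theorem 2.1 below gives a quantitative statement, in which the data are exponentially small in the strength of the field.

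### 1.2 Phase wrapping in polarimetric neutron tomography

When $M$ is the Euclidean disc and $n=3$, the field $\Phi$ is a magnetic field and $C_\Phi$ records the rotation of the spin of a neutron. Desai et al. [5] observed numerically that the least squares functional is not convex for strong fields, and that a Newton-type method can then fail. This is known as *phase wrapping*.

The Bayesian method of [13] is presented there as free of this difficulty. For the posterior mean this is justified by the consistency theorem [13, Theorem 3.2]. We show that it is not true of the Markov chain which [13, Section 4.2] uses to compute that mean. Informally:

**Theorem 1.2.** *On the Euclidean disc, for $n\ge3$ and a rescaled Matérn prior of regularity $\alpha>3$, there are smooth fields $\Phi_0$, independent of $N$ and arbitrarily large in $L^2$, for which the pCN chain started at zero remains near zero for $\exp(cN^{1/(\alpha+1)})$ steps with probability tending to one. This holds for every choice of step sizes.*

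The precise statement is Theorem 3.1.

### 1.3 Observations, prior and algorithm

We use the model of [13]. The geodesics $\gamma_1,\dots,\gamma_N$ are drawn independently from the uniform probability measure $\lambda$ on $\partial_+SM$. We observe them together with
$$Y_i=C_{\Phi_0}(\gamma_i)+\mathcal E_i,$$
where the $\mathcal E_i$ are independent matrices with independent $N(0,\sigma^2)$ entries and $\sigma>0$ is fixed. The data $D_N$ have law $P^N_{\Phi_0}$, and the log-likelihood is
$$\ell_N(\Phi)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-C_\Phi(\gamma_i)|^2 .$$

Let $\Pi'$ be the law of an $\mathfrak{so}(n)$-valued field with independent Matérn components, whose reproducing kernel Hilbert space $\mathcal H$ is $H^\alpha(M)$ with an equivalent norm. Put
$$T=N^{1/(\alpha+1)},\qquad \delta_N=N^{-\alpha/(2\alpha+2)},\qquad\text{so that } N\delta_N^2=T .$$
The prior $\Pi$ is the law of $T^{-1/2}\Psi'$ with $\Psi'\sim\Pi'$. For $\alpha>3$ and smooth $\Phi_0$, the posterior mean $\bar\Phi_N$ converges to $\Phi_0$ in $L^2(M)$, in $P^N_{\Phi_0}$-probability [13, Theorem 3.2].

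The preconditioned Crank–Nicolson (pCN) chain [4] starts at $\Theta_0=0$. At step $i$ it draws an independent $\Psi_i\sim\Pi$ and proposes
$$\Theta_i'=\sqrt{1-2s_i}\,\Theta_i+\sqrt{2s_i}\,\Psi_i .$$
It sets $\Theta_{i+1}=\Theta_i'$ with probability $1\wedge e^{\ell_N(\Theta_i')-\ell_N(\Theta_i)}$, and $\Theta_{i+1}=\Theta_i$ otherwise. We allow the step size $s_i\in(0,1/2]$ to depend on $D_N$ and on the past of the chain. The law of the chain given $D_N$ is denoted by $\mathbf P$.

### 1.4 Basic notation

Matrices carry the Frobenius norm $|\cdot|$. We write $If(\gamma)=\int_\gamma f$ for the ordinary X-ray transform, and
$$\|f\|_I=\|If\|_{L^2(\lambda)},\qquad \langle f,f'\rangle_I=\langle If,If'\rangle_{L^2(\lambda)} .$$
The *propagator* along a geodesic segment is the solution operator of $\dot\psi+\Phi\psi=0$. Along a maximal geodesic it equals $C_\Phi^{-1}$.

The chords of the Euclidean unit disc are parametrised by
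$$\gamma(t)=(t+ip)e^{i\theta},\qquad -c\le t\le c,\qquad p=\sin a,\quad c=\cos a,\tag{1.2}$$
with $|a|\le\pi/2$. In these coordinates $d\lambda=d\theta\,da/(2\pi^2)$. Away from (1.2), the letters $c$ and $C$ denote positive constants.

## 2 Results for the deterministic problem

**Theorem 2.1.** *Let $(M,g)$ be a simple surface, $n\ge3$ and $k\ge1$. Let $\mathcal O\subset M^{int}$ be open and non-empty, and let $\Psi\in C^\infty(M,\mathfrak{so}(n))$ vanish on $\mathcal O$. There is $c>0$ such that for all large $\kappa$ there exists $\Phi_\kappa\in C_c^\infty(\mathcal O,\mathfrak{so}(n))$ with*
$$\|\Phi_\kappa\|_{L^1}\asymp1,\qquad\|\Phi_\kappa\|_{L^2}\asymp\sqrt\kappa,\qquad\|\Phi_\kappa\|_{L^\infty}\asymp\kappa,$$
*and*
$$\|C_{\Psi+\Phi_\kappa}-C_\Psi\|_{C^k(\partial_+SM)}\le e^{-c\kappa}.$$
*The same holds for $\mathfrak{su}(n)$, $n\ge2$.*

A diagonal argument in $k$ gives part (a) of the next corollary, which contains Theorem 1.1. Part (b) follows by inserting $\Phi_\kappa$.

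**Corollary 2.2.** *Let $M$ be a simple surface and $n\ge3$.*

*(a) If the smooth field $\Psi$ vanishes on a non-empty open set, then every $C^\infty$-neighbourhood of $C_\Psi$ contains the data of smooth fields of arbitrarily large $L^2$-norm.*

*(b) Let $\mu>0$, $k\ge1$, and let $F$ be non-decreasing. If*
$$\|\Phi\|_{L^2}\le F(\|\Phi\|_{L^\infty})\,\|C_\Phi-\mathrm{id}\|^\mu_{C^k}$$
*for all smooth $\Phi$, then $F(t)\ge e^{ct}$ for some $c>0$ and all large $t$.*

The field $\Phi_\kappa$ is concentrated on two thin rings around a point, and its direction rotates rapidly along each ring. A geodesic that is not nearly radial sees this rotation and averages the field out.

A nearly radial geodesic sees instead a pulse driving a two-level system, with a detuning proportional to its distance from the centre. We give the pulse the hyperbolic secant profile, which at the right amplitude causes no transition for any detuning. This property is due to Rosen and Zener [19] and underlies the self-induced transparency of McCall and Hahn [11].

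Two difficulties remain. The two-level model is only an approximation, so the profile has to be corrected to high order. The pulse also leaves a rapidly varying phase of order one. We show that, up to a small and slowly varying error, this phase is an explicit Blaschke factor. The second ring rotates in the opposite sense and cancels it.

Our second result concerns the least squares functional
$$L(\Phi)=\tfrac12\|C_\Phi-C_{\Phi_0}\|_{L^2(\lambda)}^2 .$$

**Theorem 2.3.** *Let $M$ be the Euclidean unit disc, $n\ge3$ and $\alpha\ge3$. There are $k\in\mathbb N$ and $\varepsilon_0,r_0,C>0$ with the following property. If $\Phi_0$ is smooth and $\|C_{\Phi_0}-\mathrm{id}\|_{C^k}\le\varepsilon_0$, there is a field $\Phi_*$ such that*
$$\|\Phi_*\|_{H^\alpha}\le C\|C_{\Phi_0}-\mathrm{id}\|_{C^k}$$
*and*
$$L(\Phi_*+h)\ge L(\Phi_*)+\tfrac18\|h\|_I^2\qquad\text{whenever }\|h\|_{H^3}\le r_0 .$$

For $\Phi_0=\Phi_\kappa$ with $\kappa$ large we have $\Phi_*\neq\Phi_0$, so $L(\Phi_*)>0$ by injectivity. Thus $\Phi_*$ is a strict local minimum of $L$ on $H^3(M)$ which is not global. It occurs with complete, noiseless data and without any discretisation.

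## 3 Consequences for Bayesian inversion

### 3.1 Main result

**Theorem 3.1.** *Let $M$ be the Euclidean unit disc, $n\ge3$, $\alpha>3$ and $\varepsilon>0$, and consider the prior and the chain of Section 1.3. There are $k\in\mathbb N$ and $\varepsilon_1,c>0$ such that the following holds for every smooth $\Phi_0$ with*
$$\|C_{\Phi_0}-\mathrm{id}\|_{C^k}<\varepsilon_1 .\tag{3.1}$$
*On events of $P^N_{\Phi_0}$-probability tending to one, and for every rule for choosing the step sizes,*
$$\mathbf P\Big(\|\Theta_i\|_{C^1(M)}\le\varepsilon\ \text{ for all } i\le e^{cN^{1/(\alpha+1)}}\Big)\ge1-e^{-cN^{1/(\alpha+1)}} .$$

Condition (3.1) defines an open set of smooth fields, and by Theorem 2.1 this set is unbounded in $L^2$. For such fields $\bar\Phi_N\to\Phi_0$, while every Monte Carlo average of the first $\exp(cN^{1/(\alpha+1)})$ iterates, with or without burn-in, has $C^1$-norm at most $\varepsilon$ with high probability.

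### 3.2 Remarks and discussion

**Remark 3.2** [Transparent connections]. The closest earlier examples are those of Novikov [16], based on the solitons of Ward [22]; see also the introduction of [6]. They are connections on $\mathbb R^2$, without compact support, whose scattering data are trivial. Paternain [17] classified transparent $SO(3)$-pairs, consisting of a connection and a matrix field, on closed negatively curved surfaces.

Our setting has no connection, and this is a real restriction. For a connection, reversing a geodesic inverts the data. For a matrix field the two orientations give separate conditions. We do not know whether there are exactly transparent skew-symmetric fields on $\mathbb R^2$ that decay at infinity, and the construction does not need them.

**Remark 3.3** [Growth in the $C^1$-norm]. The fields $\Phi_\kappa$ oscillate at a frequency that is exponential in $\kappa$, and they tend to zero as distributions. In terms of the $C^1$-norm, the proof of Theorem 2.1 gives only $c(\Phi_\kappa,0)\ge\|\Phi_\kappa\|_{C^1}^{1-o(1)}$.

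If both fields may be large, exponential growth in the $C^1$-norm is necessary on the disc for a simpler reason, familiar from the exponential Radon transform [20]. Let $E_1,E_2,E_3$ be the standard basis of $\mathfrak{so}(3)$, and put $\Psi=\kappa E_3$ and $f=e^{-\kappa|x|^2/2}E_1$. Identify the span of $E_1,E_2$ with $\mathbb C$. The derivative of $C_{\Psi+sf}C_\Psi^{-1}$ at $s=0$ is
$$e^{i\kappa c-\kappa p^2/2}\int_{-c}^ce^{i\kappa t-\kappa t^2/2}\,dt .$$
Comparison with the integral over $\mathbb R$, using $p^2+c^2=1$, shows that this is $O(\kappa^{-1/2}e^{-\kappa/2})$. Its derivative in $a$ is therefore $O(\kappa^{1/2}e^{-\kappa/2})$. Since $\|f\|_{L^2}\asymp\kappa^{-1/2}$, the constant in (1.1) is at least a multiple of $e^{\kappa/2}/\kappa$ for these pairs when $s$ is small.

**Remark 3.4** [Related literature on MCMC]. The spectral gaps of [8] are uniform in the dimension, but no uniformity in $N$ is claimed there. For concave log-likelihoods, [1] gives explicit polynomial bounds for suitably tuned pCN. For the non-Abelian X-ray transform, Bohr and Nickl [3], following Nickl and Wang [15], prove polynomial-time guarantees for Langevin algorithms from a warm start.

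The closest lower bounds are those of Bandeira, Maillard, Nickl and Wang [2], who obtain hitting times $e^{cN}$ even for unimodal likelihoods. Their forward maps are built for the purpose, the dimension is proportional to $N$, the step size is restricted, and a bad starting point is shown to exist. In Theorem 3.1 the exponent is smaller. In return, the forward map, the prior and the starting point are those of [13], the true field is fixed, and the step sizes are arbitrary.

**Remark 3.5** [Scope]. Theorem 3.1 concerns one algorithm. It does not assert that the inverse problem is computationally hard, and it says nothing about tempered samplers or priors that are not rescaled. Theorems 2.3 and 3.1 are proved only for the Euclidean disc. We do not claim that the constants or the exponent $1/(\alpha+1)$ are optimal.

## 4 Proofs

### 4.1 Geometric preliminaries

Fix $o\in\mathcal O$ and a small, strictly convex geodesic ball $\mathcal D=\{r\le r_{\mathcal D}\}\subset\mathcal O$ centred at $o$. In polar coordinates $g=dr^2+\rho^2d\vartheta^2$, where $\rho(r,\vartheta)\sim r$ as $r\to0$. Put
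$$y=\int_{r_{\mathcal D}}^r\rho(r',\vartheta)^{-2}\,dr' .$$
Then $(y,\vartheta)\in(-\infty,0]\times S^1$ are coordinates on $\mathcal D\setminus\{o\}$. The two rings are
$$A_l=\{|y-y_l|\le1\},\qquad y_1=-5,\quad y_2=-2 .$$
Both lie in $A=\{-6\le y\le-1\}$.

Let $v_\theta\in T_oM$ be the unit vector of angle $\theta$. Let $\gamma_{\theta,p}$ be the geodesic that passes at time $0$ through $\exp_o(pv_{\theta+\pi/2})$, with velocity the parallel translate of $v_\theta$. Its reverse is $\gamma_{\theta+\pi,-p}$.

Since $M$ is simple, the distance to $o$ increases along every geodesic issuing from $o$. Hence, for $p_0$ small, $(\theta,p)\in S^1\times[-p_0,p_0]$ are coordinates on a neighbourhood in $\partial_+SM$ of the geodesics through $o$. Moreover each half $\pm t>0$ of $\gamma_{\theta,p}$ crosses $A$ exactly once, with $\dot y\ne0$.

At $p=0$ the Jacobi field $\partial_p\gamma_{\theta,p}$ is $\mathbf a(t)\dot\gamma^\perp$, with $\mathbf a(0)=1$ and $\dot{\mathbf a}(0)=0$. On the outgoing half $t>0$ we thus have $\partial_p\vartheta=\mathbf a/\rho$. Constancy of the Wronskian gives $\frac d{dt}(\mathbf a/\rho)=-\rho^{-2}$, so that over $A$
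$$\dot y=\rho^{-2}+O(p),\qquad\dot\vartheta=-p\rho^{-2}+O(p^2).$$
We use $(y,\vartheta,p)$ as coordinates for the outgoing unit vectors over $A$. After shrinking $p_0$, differentiation with respect to $y$ along the geodesics is
$$\mathcal Y=\partial_y-pb\,\partial_\vartheta,\qquad\text{and we set}\quad w=\rho^{-2}/\dot y .\tag{4.1}$$
The functions $b$ and $w$ are smooth, positive, and equal to $1$ at $p=0$.

### 4.2 Almost invisible fields – proof of Theorem 2.1

We first take $\Psi=0$ and construct an $\mathfrak{su}(2)$-valued field
$$\Phi=\begin{pmatrix}0&-\bar\phi\\ \phi&0\end{pmatrix}.$$
Let $J\ge5$ be an integer, to be chosen in terms of $k$, and put
$$m=\lfloor e^{\kappa/(2J)}\rfloor,\qquad\epsilon=1/m .$$
Then $e^{-\kappa/2}\le\epsilon^J$, and $\epsilon\kappa^d\to0$ for every $d$.

A family of smooth functions on a fixed compact domain, indexed by $\kappa$, is called *moderate* if each of its $C^d$-norms grows at most polynomially in $\kappa$. Moderate families form an algebra $\mathcal M$. It is preserved by differentiation, by integration along $\mathcal Y$, and by division by $p$ of functions that vanish at $p=0$.

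#### 4.2.1 One ring

Fix $l\in\{1,2\}$ and take $\phi=\rho^{-2}q(y,\vartheta)e^{im\vartheta}$ on $A_l$. With $\psi=(u,e^{im\vartheta}v)$, the equation $\dot\psi+\Phi\psi=0$ on the outgoing geodesics becomes
$$\mathcal Yu=w\bar qv,\qquad\mathcal Yv=-wqu+impb\,v .\tag{4.2}$$
Substituting $u=ip+\epsilon U$ and $v=\epsilon V$ gives
$$\mathcal YU=w\bar qV,\qquad ip\,(bV-wq)=\epsilon\,(\mathcal YV+wqU).\tag{4.3}$$
Write
$$s=\operatorname{sech}\kappa(y-y_l),\qquad\tau=\tanh\kappa(y-y_l),\qquad\kappa'=\kappa\tanh\kappa .$$
We have $s^2+\tau^2=1$, $\partial_y\tau=\kappa s^2$ and $\partial_ys=-\kappa\tau s$. In particular $s\mathcal M$ is preserved by differentiation.

**Lemma 4.1.** *There are $q_j(y,\vartheta)\in s\mathcal M$, $V_j\in s\mathcal M$ and $U_j\in\mathcal M$, $j\ge0$, such that $\sum\epsilon^jq_j$, $\sum\epsilon^jV_j$ and $\sum\epsilon^jU_j$ solve (4.3) as formal power series in $\epsilon$. Moreover $q_0=\kappa s$ and $U_0|_{p=0}=\kappa\tau$. At $y=y_l-1$ we have $U_0=-\kappa'$ and $U_j=0$ for $j\ge1$.*

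*Proof.* Put $E_{-1}=0$ and $E_j=\mathcal YV_j+w\sum_{d=0}^jq_dU_{j-d}$. The equations at order $j$ are
$$V_j=\frac1b\Big(wq_j+\frac{E_{j-1}}{ip}\Big),\qquad\mathcal YU_j=w\sum_{d=0}^j\bar q_dV_{j-d}.$$
Suppose that the lower order terms have been found and that $E_{j-1}|_{p=0}=0$. For any $q_j\in s\mathcal M$, these equations and the initial conditions define $V_j\in s\mathcal M$ and $U_j\in\mathcal M$. We must choose $q_j$ so that $E_j|_{p=0}=0$.

For $j=0$ take $q_0=\kappa s$. At $p=0$ this gives $V_0=\kappa s$ and $U_0=\kappa\tau$, so $E_0=\kappa\,\partial_ys+\kappa^2s\tau=0$.

For $j\ge1$ write $z=q_j$ and $Z=U_j|_{p=0}$. At $p=0$, the equation for $U_j$ and the condition $E_j=0$ read
$$\partial_yZ=\kappa s(z+\bar z)+F_1,\qquad\partial_yz=-\kappa\tau z-\kappa sZ+sF_2,$$
where $F_1,F_2\in\mathcal M$ are determined by the lower order terms. We solve this linear system with zero data at $y=y_l-1$, and show that $z\in s\mathcal M$.

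The imaginary parts satisfy
$$\partial_y\operatorname{Im}Z=\operatorname{Im}F_1,\qquad\partial_y(\operatorname{Im}z/s)=\operatorname{Im}(F_2-\kappa Z),$$
so $\operatorname{Im}z\in s\mathcal M$. For the real parts put $P=\operatorname{Re}(\tau Z+sz)$ and $Q=\operatorname{Re}(\tau z-sZ)$, so that $\operatorname{Re}z=sP+\tau Q$. Direct computation gives
$$\partial_yP=\operatorname{Re}(\tau F_1+s^2F_2),\qquad\partial_y(Q/s)=-\kappa P+\operatorname{Re}(\tau F_2-F_1).$$
Hence $P\in\mathcal M$, $Q\in s\mathcal M$ and $\operatorname{Re}z\in s\mathcal M$. ∎

Fix $\chi\in C_c^\infty((-1,1),[0,1])$ with $\chi=1$ on $[-\frac12,\frac12]$, and define
$$q^{(l)}=\chi(y-y_l)\sum_{j=0}^J\epsilon^jq_j=\chi(y-y_l)\,\kappa s\,(1+o(1)).\tag{4.4}$$

**Lemma 4.2.** *For $\phi=\rho^{-2}q^{(l)}e^{im\vartheta}$, the propagator across $A_l$ along the outgoing half of $\gamma_{\theta,p}$ is $\operatorname{diag}(a_l,\bar a_l)+O(\epsilon^{J-3})$, uniformly in $(\theta,p)$, where*
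$$a_l=\frac{ip+\epsilon\kappa'}{ip-\epsilon\kappa'}\,(1+\epsilon W_l),\qquad W_l(\theta,p)\in\mathcal M .$$

*Proof.* Put
$$u=ip+\epsilon\sum_{j\le J}\epsilon^jU_j,\qquad v=\epsilon\,\chi(y-y_l)\sum_{j\le J}\epsilon^jV_j .$$
Where $\chi\neq1$ we have $s\le2e^{-\kappa/2}\le2\epsilon^J$. So $(u,v)$ solves (4.2), with $q=q^{(l)}$, modulo $\epsilon^J\mathcal M$.

At the inner edge of the ring $(u,v)=(ip-\epsilon\kappa',0)$. At the outer edge $(u,v)=(u_+,0)$, where
$$u_+=\zeta+\epsilon H,\qquad\zeta=ip+\epsilon\kappa',\qquad H\in\mathcal M,\quad H|_{p=0}\in\epsilon\mathcal M .\tag{4.5}$$
The system (4.2) is skew-Hermitian and $\mathcal Yp=0$. Therefore
$$u_+\bar u_+=p^2+\epsilon^2\kappa'^2\quad\text{modulo }\epsilon^J\mathcal M .\tag{4.6}$$

We now divide $u_+$ by $\zeta$. For $F\in\mathcal M$ let $DF=(F-F|_{p=0})/(ip)\in\mathcal M$. Then
$$F=F|_{p=0}+\zeta\,DF-\epsilon\kappa'DF .$$
Applying this $J$ times, starting from $H$, gives
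$$u_+=\zeta(1+\epsilon W)+e(\vartheta)\quad\text{modulo }\epsilon^J\mathcal M,\qquad W,e\in\mathcal M .\tag{4.7}$$

To bound $e$, let $\mathsf TF$ be the Taylor polynomial of $F$ in $p$ at $0$, of degree $J-1$, evaluated at $p=i\epsilon\kappa'$. The map $\mathsf T$ is multiplicative modulo $\epsilon^J\mathcal M$, and $\mathsf T\zeta=0$. By (4.6) and (4.7),
$$e\,\mathsf T(\bar u_+)\in\epsilon^J\mathcal M .$$
By (4.5), $\mathsf T(\bar u_+)\in2\epsilon\kappa'+\epsilon^2\mathcal M$. Hence $|e|\le\epsilon^{J-1}\kappa^{O(1)}$.

By Duhamel's formula and unitarity, the exact solution with the same initial value differs from $(u,v)$ by at most $\epsilon^J\kappa^{O(1)}$. Divide it by $ip-\epsilon\kappa'$, whose modulus is at least $\epsilon$. This shows that the first column of the propagator is $(a_l,0)+O(\epsilon^{J-3})$, with $W_l$ the value of $W$ at the exit point. The second column is determined by the first, since the propagator lies in $SU(2)$. ∎

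#### 4.2.2 Two rings

Define
$$\phi=\rho^{-2}\Big(q^{(1)}e^{im\vartheta}+\overline{q^{(2)}}\,e^{-im\vartheta}\Big).$$
The three norm estimates of Theorem 2.1 follow from (4.4). We claim that
$$C_\Phi=\mathrm{id}+\epsilon F+R,\qquad F\in\mathcal M,\quad\|R\|_{C^0}=O(\epsilon^{J-3}),\tag{4.8}$$
on each of the two regions $\{|p|\le p_0\}$ and $\partial_+SM\setminus\{|p|<p_0/2\}$.

*Nearly radial geodesics.* Complex conjugation of the field conjugates its propagator. The propagator along the outgoing half of $\gamma_{\theta,p}$ is therefore
$$S_{\theta,p}=\operatorname{diag}(a_1\bar a_2,\bar a_1a_2)+O(\epsilon^{J-3}).$$
The Blaschke factor in Lemma 4.2 has modulus one and is the same for both rings. Thus
$$a_1\bar a_2=(1+\epsilon W_1)(1+\epsilon\overline{W_2})\in1+\epsilon\mathcal M .$$
Reversing time replaces $\Phi$ by $-\Phi$, and $-\Phi=\Sigma\Phi\Sigma$ with $\Sigma=\operatorname{diag}(1,-1)$. Hence the propagator along the incoming half is $\Sigma S_{\theta+\pi,-p}^*\Sigma$, which has the same form. This proves (4.8) on the first region.

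*The other geodesics.* Write $\phi=fe^{im\varphi}$, with $\varphi=\vartheta$ on $A_1$ and $\varphi=-\vartheta$ on $A_2$. The function $f$ is moderate and is supported in the interior of $A_1\cup A_2$. A geodesic with $\dot\vartheta=0$ at a point of $A$ passes through $o$. By compactness, $|\dot\varphi|$ is bounded below over the rings for geodesics in the second region.

With $\psi=(u,e^{im\varphi}v)$ the equations are
$$\dot u=\bar fv,\qquad i\dot\varphi\,v=-\epsilon(\dot v+fu).$$
Put $u_0=1$, $v_0=0$ and, with $t=0$ at the entry point into $M$,
$$v_j=-\frac{\dot v_{j-1}+fu_{j-1}}{i\dot\varphi},\qquad u_j=\int_0^t\bar fv_j .$$
These are moderate functions of $t$ and of the geodesic, and $v_j$ vanishes off the support of $f$. The sums $\sum_{j\le J}\epsilon^j(u_j,v_j)$ give a solution of $\dot\psi+\Phi\psi=0$ up to an error $\epsilon^J\kappa^{O(1)}$. It enters $M$ as $(1,0)$ and leaves as an element of $(1+\epsilon\mathcal M,0)$. Duhamel's formula gives (4.8).

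#### 4.2.3 Conclusion

The forward estimate [13, Theorem 2.2] gives $\|C_\Phi\|_{C^d}\lesssim(1+\|\Phi\|_{C^d})^{d+1}$. Since $\|\Phi\|_{C^{2k}}\le m^{2k}\kappa^{O(1)}$, we get $\|R\|_{C^{2k}}\le\epsilon^{-(2k+1)^2}$ for large $\kappa$. The exponent does not depend on $J$, and we choose $J=(2k+1)^2+5$. Then
$$\|R\|_{C^k}\lesssim\|R\|_{C^0}^{1/2}\|R\|_{C^{2k}}^{1/2}\lesssim\epsilon ,$$
and so
$$\|C_\Phi-\mathrm{id}\|_{C^k}\le\epsilon\,\kappa^{O(1)}\le e^{-\kappa/(4J)} .$$

The adjoint representation identifies $\mathfrak{su}(2)$ with $\mathfrak{so}(3)$, and $C_{\operatorname{ad}\Phi}=\operatorname{Ad}C_\Phi$. Block embeddings then give the result for $\mathfrak{so}(n)$ and $\mathfrak{su}(n)$.

Finally let $\Psi$ vanish on $\mathcal O$. A geodesic that meets $A$ intersects $\mathcal D$ in a single interval and crosses $\partial\mathcal D$ transversally. Near the compact set of these geodesics,
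$$C_{\Psi+\Phi}-C_\Psi=S_1(C_\Phi-\mathrm{id})S_2,$$
where $S_1,S_2$ are smooth and independent of $\kappa$. On all other geodesics the difference vanishes. This proves Theorem 2.1. ∎

### 4.3 A false minimum – proof of Theorem 2.3

From now on $M$ is the Euclidean unit disc. We find $\Phi_*$ by a contraction argument. The linearised equation loses one derivative and degenerates at $\partial M$. We recover this loss from a bilinear estimate in the norm $\|\cdot\|_I$ and a count of polynomial degrees.

#### 4.3.1 The norm $\|\cdot\|_I$

Let $\mathcal P_d$ be the $(d+1)$-dimensional space of polynomials of degree $d$ that are orthogonal in $L^2(M)$ to all polynomials of lower degree. We use the classical singular value decomposition of $I$ [9, 12]: the spaces $I\mathcal P_d$ are mutually orthogonal in $L^2(\lambda)$, and
$$\|f\|_I^2=\frac2{\pi(d+1)}\|f\|_{L^2}^2,\qquad f\in\mathcal P_d .\tag{4.9}$$
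The operator $\mathcal Lf=f-\operatorname{div}((\mathrm{id}-xx^T)\nabla f)$ equals $(d+1)^2$ on $\mathcal P_d$. Hence $\|f\|_I^2=\frac2\pi\|\mathcal L^{-1/4}f\|_{L^2}^2$, and $\|\mathcal L^{1/2}f\|_{L^2}\le\|f\|_{H^1}$.

It follows that $\|f\|_{L^2}^2\lesssim\|f\|_I\|f\|_{L^2}^{1/2}\|f\|_{H^1}^{1/2}$. Combined with Sobolev interpolation, this gives
$$\|f\|_{H^t}\lesssim\|f\|_I^{\frac{\alpha-t}{\alpha+1/2}}\,\|f\|_{H^\alpha}^{\frac{t+1/2}{\alpha+1/2}},\qquad0\le t\le\alpha,\quad\alpha\ge1 .\tag{4.10}$$

For functions $F,F'$ on $M\times S^1$, extended by zero, put
$$\mathcal S(F,F')=\int_{S^1}\int_M\int_{\mathbb R}\operatorname{sgn}(t)\,F(x,\theta)\,F'(x+te^{i\theta},\theta)\,dt\,dx\,d\theta .$$

**Lemma 4.3.** *For $W,W'\in C^3(M\times S^1)$ and $f,f'\in C(M)$,*
$$\|I(Wf)\|_{L^2(\lambda)}\lesssim\|W\|_{C^3}\|f\|_I,\qquad|\mathcal S(Wf,W'f')|\lesssim\|W\|_{C^3}\|W'\|_{C^3}\|f\|_I\|f'\|_I .$$

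*Proof.* Multiplication by $w\in C^1(M)$ is bounded on $L^2$ and, by the product rule, on the domain of $\mathcal L^{1/2}$. Interpolation and duality give $\|wf\|_I\lesssim\|w\|_{C^1}\|f\|_I$.

Expand $W=\sum_lW_l(x)e^{il\theta}$, where $\sum_l\|W_l\|_{C^1}\lesssim\|W\|_{C^3}$. This proves the first bound. It also reduces the second to the case $W=e^{il\theta}$, $W'=1$, with a constant independent of $l$.

In that case $\mathcal S$ is the form of a convolution with kernel $(1-(-1)^l)(z/|z|)^l|z|^{-1}$. The Fourier transform of this kernel has modulus at most $4\pi/|\xi|$. It remains to note that, by the Fourier slice theorem and $dp\le da$,
$$\int|\widehat{f1_M}(\xi)|^2\,|\xi|^{-1}d\xi\lesssim\|f\|_I^2 .\qquad∎$$

#### 4.3.2 Multilinear estimates

In the coordinates (1.2) we have $C_\Phi=\mathrm{id}+\sum_{q\ge1}\mathcal I_q(\Phi,\dots,\Phi)$, where
$$\mathcal I_q(f_1,\dots,f_q)=c^q\int_{-1<t_1<\dots<t_q<1}f_1(\gamma(ct_1))\cdots f_q(\gamma(ct_q))\,dt .\tag{4.11}$$
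This formula makes sense for all $(\theta,a)$ in the torus $\mathbb T^2$. The involution $a\mapsto\pi-a$ fixes $p$, changes the sign of $c$, and replaces $C_\Phi$ by $C_\Phi^{-1}=C_\Phi^T$. We may therefore compute $L$, $\|\cdot\|_I$ and $\|C_{\Phi_0}-\mathrm{id}\|_{C^k}$ on $\mathbb T^2$, with normalised measure. Put
$$\Lambda_q(f_1,\dots,f_q;G)=\langle\mathcal I_q(f_1,\dots,f_q),G\rangle_{L^2(\mathbb T^2)} .$$

**Lemma 4.4.** *There are an integer $b_0\ge3$ and a constant $C$ such that the following hold.*

*(a) For $i\ne j$,*
$$|\Lambda_q|\le C^q\,\|G\|_{C^{b_0}}\|f_i\|_I\|f_j\|_I\prod_{l\ne i,j}\|f_l\|_{C^{b_0}} .$$

*(b) Suppose that $G$ is a trigonometric polynomial of degree $<d_0$, and that $f_l$ is a polynomial of degree $<d_l$ for each $l\neq i$. Then there is a polynomial $P$ of degree $<d_0+\sum_{l\ne i}d_l$ such that $\Lambda_q=\langle f_i,P\rangle_{L^2(M)}$ for all $f_i$.*

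*Proof.* Expanding in matrix entries costs a factor $n^{q+1}$, so we may take all functions to be scalar. Integrals in $t$ and $t'$ are oriented.

(a) Let $i<j$. Integrating out the other variables gives
$$\mathcal I_q\,G=\int_{-c}^c\int_t^c\mathcal K(t,t',\theta,a)\,f_i(\gamma(t))\,f_j(\gamma(t'))\,dt'\,dt .$$
Here $\mathcal K$ is the product of $G$ and of three iterated integrals, over $[-c,t]$, $[t,t']$ and $[t',c]$. Extend the $f_l$, $l\neq i,j$, to $\mathbb R^2$ and cut off in $t,t'$ outside $[-1,1]$. Then $\mathcal K$ becomes a function on a four-dimensional torus, with
$$\|\mathcal K\|_{C^{b_0}}\le C^q\|G\|_{C^{b_0}}\prod_{l\ne i,j}\|f_l\|_{C^{b_0}} .$$
By Fourier expansion, and for $b_0$ large enough, it suffices to treat $\mathcal K=e^{i(\nu_1t+\nu_2t'+\nu_3\theta+\nu_4a)}$ with a bound that is a fixed power of $1+|\nu|$.

Write
$$\int_{-c}^c\int_t^c=\frac12\int_{-c}^c\int_{-c}^c+\frac12\int_{-c}^c\Big(\int_t^c+\int_t^{-c}\Big).$$
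Note that $t$ and $p$ are smooth functions of $(x,\theta)$. The first term is a product of two weighted X-ray transforms. It is controlled by the Cauchy–Schwarz inequality and Lemma 4.3.

The second term is odd in $c$. So only the odd part of $e^{i\nu_4a}$ under $a\mapsto\pi-a$ contributes. This odd part is $c\,Q(p)$, where $Q$ is zero or a unimodular multiple of a Chebyshev polynomial of the second kind. Its $C^3[-1,1]$-norm is polynomial in $|\nu_4|$. On each half of the torus we now change variables by $|c|\,da\,dt=dx$. The contribution becomes a constant multiple of
$$\mathcal S\big(e^{i\nu_1t+i\nu_3\theta}Q(p)f_i,\ e^{i\nu_2t}f_j\big),$$
and Lemma 4.3 applies again.

(b) We have $\mathcal I_q\,G=\int_{-c}^c\mathcal K\,f_i(\gamma(t))\,dt$, where now $\mathcal K$ is a polynomial in $(t,p,c)$ of degree $<d_0+\sum_{l\ne i}d_l$, with coefficients depending on $\theta$. Only its odd part in $c$ contributes. Since $c^2=1-p^2$, this part is $c\,Q(t,p,\theta)$ with $Q$ a polynomial in $(t,p)$ of smaller degree. For fixed $\theta$, both $t$ and $p$ are linear in $x$. The same change of variables gives the claim, with $P$ a constant multiple of $\int Q\,d\theta$. ∎

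#### 4.3.3 The critical point

Let $\Delta_0$ be the projection onto $\mathcal P_0$. For $j\ge1$ let $\Delta_j$ be the projection onto the sum of the $\mathcal P_d$ with $2^{j-1}\le d<2^j$. For a large integer $b_1$, let $\mathcal B$ be the Banach space of $\mathfrak{so}(n)$-valued fields with norm
$$\|f\|_{\mathcal B}=\sum_{j\ge0}2^{jb_1}\|\Delta_jf\|_I .$$
By (4.9) and the inequalities of Markov and Nikolskii, we can choose $b_1$ so that polynomials $f$ of degree $<d$ satisfy
$$\|f\|_{C^{b_0}}+\|f\|_{H^\alpha}+\|f\|_{\mathcal B}\lesssim d^{\,b_1}\|f\|_I .\tag{4.12}$$
In particular $\mathcal B\subset C^{b_0}\cap H^\alpha$.

In the situation of Lemma 4.4(b), (4.9) allows us to write $\Lambda_q=\langle f_i,\Gamma_{q,i}\rangle_I$ for $\mathfrak{so}(n)$-valued $f_i$. Here $\Gamma_{q,i}$ is an $\mathfrak{so}(n)$-valued polynomial with the same bound on its degree. For $q\ge2$, choose $j\ne i$ with $d_j$ largest. Then $\deg\Gamma_{q,i}<qd_0d_j$, and Lemma 4.4(a) together with (4.12) gives
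$$\|\Gamma_{q,i}\|_{\mathcal B}\le C^qd_0^{\,b_1}\|G\|_{C^{b_0}}\prod_{l\ne i}d_l^{\,b_1}\|f_l\|_I .$$
For $q=1$ the same bound follows from $|\Lambda_1|\le\|f_1\|_I\|G\|_{L^2}$.

Now sum over the dyadic pieces of the $f_l$ and the Fourier modes of $G$. With $k=b_0+b_1+3$, this extends $\Gamma_{q,i}$ to a multilinear map satisfying
$$\|\Gamma_{q,i}\|_{\mathcal B}\le C^q\|G\|_{C^k}\prod_{l\ne i}\|f_l\|_{\mathcal B}.\tag{4.13}$$

Take $G=C_{\Phi_0}-\mathrm{id}$. By orthogonality of the data, $L(\Phi)=n-\langle C_\Phi,\mathrm{id}+G\rangle$. Skew-symmetry gives $\Lambda_1(\Phi;\mathrm{id})=0$ and $\Lambda_2(\Phi,\Phi;\mathrm{id})=-\frac12\|\Phi\|_I^2$. Hence
$$L(\Phi)=L(0)+\tfrac12\|\Phi\|_I^2-\sum_{q\ge1}\Lambda_q(\Phi,\dots,\Phi;G)-\sum_{q\ge3}\Lambda_q(\Phi,\dots,\Phi;\mathrm{id}).\tag{4.14}$$
It follows that $dL(\Phi)[h]=\langle\Phi-\mathcal T(\Phi),h\rangle_I$, where $\mathcal T$ is the sum of the corresponding $\Gamma_{q,i}$.

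By (4.13), $\|\mathcal T(0)\|_{\mathcal B}\lesssim\|G\|_{C^k}$. On a ball of $\mathcal B$ of small radius $\varrho$, the Lipschitz constant of $\mathcal T$ is $O(\varrho+\|G\|_{C^k})$. For $\varepsilon_0$ small the contraction principle yields $\Phi_*$ with
$$\|\Phi_*\|_{\mathcal B}\lesssim\|G\|_{C^k},\qquad dL(\Phi_*)=0 .\tag{4.15}$$
Differentiate (4.14) twice and use Lemma 4.4(a). After decreasing $\varepsilon_0$ we get, for all continuous $h,h'$,
$$\big|d^2L(\Phi_*)[h,h']-\langle h,h'\rangle_I\big|\le\tfrac12\|h\|_I\|h'\|_I .\tag{4.16}$$

Since propagators are orthogonal, $|d^qC_\Phi[h_1,\dots,h_q]|\le\prod_lI|h_l|$ pointwise, for every $\Phi$. Hölder's inequality gives $\|I|h|\|_{L^4(\lambda)}\lesssim\|h\|_{L^4}\lesssim\|h\|_{H^{1/2}}$. Thus, uniformly in $\Phi$ and $\Phi_0$,
$$\|d^2C_\Phi[h_1,h_2]\|_{L^2}\lesssim\prod_{l=1}^2\|h_l\|_{H^{1/2}},\qquad|d^3L(\Phi)[h_1,h_2,h_3]|\lesssim\prod_{l=1}^3\|h_l\|_{H^{1/2}} .\tag{4.17}$$
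Taylor's formula now gives
$$L(\Phi_*+h)-L(\Phi_*)\ge\tfrac14\|h\|_I^2-C\|h\|_{H^{1/2}}^3 .$$
By (4.10) with $\alpha=3$,
$$\|h\|_{H^{1/2}}^3\lesssim\|h\|_I^{15/7}\|h\|_{H^3}^{6/7}\lesssim\|h\|_I^2\|h\|_{H^3}.$$
This proves Theorem 2.3. ∎

We record one more bound. Let $U_*(x,\theta)$ solve $\dot U_*+\Phi_*U_*=0$ along each chord, with $U_*=\mathrm{id}$ at the midpoint. It is orthogonal and of class $C^3$ on $M\times S^1$, and $|dC_{\Phi_*}[h]|=|I(U_*^{-1}hU_*)|$ pointwise. By Lemma 4.3,
$$\|dC_{\Phi_*}[h]\|_{L^2(\lambda)}\lesssim\|h\|_I .\tag{4.18}$$

### 4.4 Trapping of the Markov chain – proof of Theorem 3.1

The log-likelihood at the starting point may lie below its value at $\Phi_*$ by an amount of order $N$. This is much more than the barrier of order $T$ that we establish, so a bottleneck argument does not apply. We use a Lyapunov function instead.

#### 4.4.1 A truncated Cameron–Martin norm

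Let $(e_j)$ be an orthonormal basis of $L^2(M,\mathfrak{so}(n))$ that is orthogonal in $\mathcal H$, with $\|e_j\|_{\mathcal H}=\omega_j^\alpha$ non-decreasing. The singular values of the Sobolev embedding give $\omega_j\asymp\sqrt j$. By interpolation [10], $\|h\|^2_{H^t}\asymp\sum_j\omega_j^{2t}h_j^2$ for $0\le t\le\alpha$, where $h_j=\langle h,e_j\rangle_{L^2}$. A draw from $\Pi$ has coefficients $T^{-1/2}\omega_j^{-\alpha}\xi_j$, with independent standard normal $\xi_j$.

Fix $\beta$ with $2<\beta<\min(2.1,\alpha-1)$, so that $H^\beta\subset C^1$. For a constant $K_0>0$ put $K=K_0\sqrt T$ and
$$b_j=\min(1,K/\omega_j)^{2(\alpha-\beta)},\qquad Bh=\sum_jb_jh_je_j,\qquad|h|_N^2=\sum_jb_j\omega_j^{2\alpha}h_j^2 .$$
For fixed $N$ the norm $|\cdot|_N$ is equivalent to that of $H^\beta$. For $K\ge1$ and $0\le t\le\beta$, comparison of coefficients gives
$$\sum_jb_j\lesssim K^2,\qquad\|h\|_{H^\beta}\lesssim|h|_N,\qquad\|Bh\|_{\mathcal H}\le|h|_N,\qquad\|h-Bh\|_{H^t}\lesssim K^{t-\alpha}|h|_N,\tag{4.19}$$
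with constants independent of $K$.

**Lemma 4.5.** *There is $r_1\in(0,1]$, depending only on $n$ and $\Pi'$, such that for every $K_0>0$ and every $\Phi_0$ as in Theorem 2.3,*
$$\frac1T\sup_{|h|_N\le r_1}d\ell_N(\Phi_*+h)[Bh]\to0\qquad\text{in }P^N_{\Phi_0}\text{-probability}.$$

*Proof.* The supremum is non-negative, so only an upper bound is needed. Define the centred process
$$\nu_N(F)=N^{-1/2}\sum_{i=1}^N\big(\langle Y_i,F(\gamma_i)\rangle-E\langle Y_i,F(\gamma_i)\rangle\big).$$
It satisfies $E\nu_N(F)^2\le(n+\sigma^2)\|F\|^2_{L^2(\lambda)}$. Write $\Phi=\Phi_*+h$ and $\tilde h=Bh$. Since $|C_\Phi|^2=n$,
$$\frac{\sigma^2}N\,d\ell_N(\Phi)[\tilde h]=-dL(\Phi)[\tilde h]+N^{-1/2}\nu_N(dC_{\Phi_*}[\tilde h])+N^{-1/2}\nu_N(F_h),\tag{4.20}$$
where $F_h=(dC_\Phi-dC_{\Phi_*})[\tilde h]$.

Put $u=\|\tilde h\|_I+\delta_N$. For $r_1$ small and $N$ large, $u\le1$. Note that $K^{-\alpha}=K_0^{-\alpha}\delta_N$ and $N^{-1/2}=\delta_N^{1+1/\alpha}$. Apply (4.10) to $\tilde h$ and (4.19) to $h-\tilde h$. For $N$ large this gives
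$$\|h\|_{H^t}+\|\tilde h\|_{H^t}\lesssim u^{\frac{\alpha-t}{\alpha+1/2}},\qquad0\le t\le\beta,\tag{4.21}$$
with a constant independent of $K_0$. All estimates below are uniform in $|h|_N\le r_1$.

*The deterministic term.* The field $h-\tilde h$ involves only modes with $\omega_j>K$, and its $L^2$-norm is $O(\delta_N)$. Since $I$ is compact on $L^2$, it follows that $\|h-\tilde h\|_I=o(\delta_N)$. By (4.15)–(4.17) and (4.21),
$$dL(\Phi)[\tilde h]\ge\tfrac12\|\tilde h\|_I^2-o(\delta_N)\|\tilde h\|_I-Cu^{15/7},$$
where we used $3(\alpha-\frac12)/(\alpha+\frac12)\ge\frac{15}7$. We have $\|\tilde h\|_I\lesssim r_1$, so for $r_1$ small enough
$$dL(\Phi)[\tilde h]\ge\tfrac14\|\tilde h\|_I^2-o(1)\,u^2 .\tag{4.22}$$

*The linear noise term.* Let $(\varphi_j)$ be an orthonormal basis of $\mathcal H$ that is orthogonal for $\langle\cdot,\cdot\rangle_I$, with $\mu_j=\|\varphi_j\|_I^2>0$ non-increasing. By (4.9) the singular values of $I$ are of order $j^{-1/4}$. Those of the embedding $\mathcal H\subset L^2$ are of order $j^{-\alpha/2}$. Hence $\mu_j\lesssim j^{-\alpha-1/2}$.

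Fix $\varrho$ with $1/(\alpha+\frac12)<\varrho<1/\alpha$. By (4.18), the random variable
$$Z_N^2=\sum_j\mu_j^{\varrho-1}\,\nu_N(dC_{\Phi_*}[\varphi_j])^2$$
has expectation at most $C\sum_j\mu_j^\varrho<\infty$. The Cauchy–Schwarz and Hölder inequalities, together with $\|\tilde h\|_{\mathcal H}\le1$, give
$$N^{-1/2}|\nu_N(dC_{\Phi_*}[\tilde h])|\le Z_N\,\delta_N^{1+1/\alpha}\|\tilde h\|_I^{1-\varrho}\le Z_N\,\delta_N^{1/\alpha-\varrho}u^2=o_P(1)\,u^2 .\tag{4.23}$$

*The non-linear noise term.* Differentiate (4.11) twice in $(\theta,a)$. A term containing second derivatives of some $f_l$ retains the factor $c^q$, so it is controlled by $I|\nabla^2f_l|$ and the supremum norms of the other factors. All remaining terms involve only $C^1$-norms. Therefore
$$\|\mathcal I_q(f_1,\dots,f_q)\|_{H^2(\mathbb T^2)}\le\frac{C^q}{q!}\prod_l\|f_l\|_{H^\beta},$$
and consequently $\|F_h\|_{H^2}\lesssim\|h\|_{H^\beta}\|\tilde h\|_{H^\beta}$. With (4.17) and (4.21) we obtain
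$$\|F_h\|_{L^2}\lesssim u^{2-\frac2{\alpha+1/2}},\qquad\|F_h\|_{H^2}\lesssim u^{2-\frac{5.2}{\alpha+1/2}} .$$
Interpolation gives $\|F_h\|_{H^{5/4}}\lesssim u^{2-4/(\alpha+1/2)}$.

Expanding in Fourier series shows that $E\|\nu_N\|^2_{H^{-5/4}(\mathbb T^2)}$ is bounded in $N$. Since $4/(\alpha+\frac12)<1+1/\alpha$ for $\alpha>3$,
$$N^{-1/2}|\nu_N(F_h)|\le O_P(1)\,\delta_N^{1+\frac1\alpha-\frac4{\alpha+1/2}}u^2=o_P(1)\,u^2 .\tag{4.24}$$

Insert (4.22)–(4.24) in (4.20) and use $u^2\le2\|\tilde h\|_I^2+2\delta_N^2$. With probability tending to one, the terms in $\|\tilde h\|_I^2$ have a negative total coefficient. What remains is $o_P(\delta_N^2)$, and $N\delta_N^2=T$. ∎

#### 4.4.2 A drift inequality for all step sizes

Put
$$\mathcal V(\Phi)=T\,|\Phi-\Phi_*|_N^2,\qquad\eta=10^{-3}.$$
In the next lemma, the passage from a drift inequality to a hitting time bound is standard; see [7].

**Lemma 4.6.** *Let $R>0$. Suppose that $\mathcal V(0)\le\eta R$, that $\sum_jb_j\le\eta R$, and that*
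$$d\ell_N(\Phi)[B(\Phi-\Phi_*)]\le\eta R\qquad\text{whenever }\mathcal V(\Phi)\le R .$$
*Then, for every rule for the step sizes and every $N_s\in\mathbb N$,*
$$\mathbf P\Big(\max_{i\le N_s}\mathcal V(\Theta_i)\ge R/8\Big)\le(2N_s+1)\,e^{-\eta R/12}.$$

*Proof.* Let $\mathsf a(t)=1\wedge e^t$. Let $\chi$ be smooth and non-increasing, equal to $1$ on $[0,R/2]$ and to $0$ on $[R,\infty)$. We first study a modified chain, which accepts a proposal $y$ from the state $x$ with probability $\mathsf a(\ell_N(y)-\ell_N(x))\,\chi(\mathcal V(y))$.

Condition on the past. The proposal is $y=\rho x+\sqrt{1-\rho^2}\,\Psi$, with $\rho\in[0,1)$ fixed and $\Psi\sim\Pi$. Put
$$F(y)=\mathsf a(\ell_N(y)-\ell_N(x))\,\chi(\mathcal V(y))\,e^{\eta\mathcal V(y)} .$$
Apply Gaussian integration by parts in the $j$-th coordinate to $F(y)\,b_j(y-\Phi_*)_j$, and sum over $j$. The result is
$$\tfrac12E\big[F\,d\mathcal V(y)[y-\rho x]\big]=(1-\rho^2)\,E\Big[F\sum_jb_j+dF(y)[B(y-\Phi_*)]\Big].\tag{4.25}$$
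To justify this, replace $\mathsf a$ by $(1+e^{-lt})^{-1/l}$ and let $l\to\infty$ in (4.26) below. With this replacement $F$ is $C^1$ on $H^\beta$, has bounded support and has bounded derivative, so the sums converge by dominated convergence.

We have $0\le\mathsf a'\le\mathsf a$, $\chi'\le0$ and $0\le d\mathcal V(y)[B(y-\Phi_*)]\le2\mathcal V(y)$. The hypothesis on $\ell_N$ therefore gives $dF(y)[B(y-\Phi_*)]\le3\eta R\,F(y)$. So the right side of (4.25) is at most $8\eta R(1-\rho)EF$.

By convexity of $\mathcal V$,
$$d\mathcal V(y)[y-\rho x]\ge\mathcal V(y)-\mathcal V(\rho x),\qquad\mathcal V(\rho x)\le\rho\mathcal V(x)+(1-\rho)\eta R .$$
Combining these inequalities gives
$$E\big[F\,(\mathcal V(y)-\mathcal V(x))\big]\le(1-\rho)\big(17\eta R-\mathcal V(x)\big)EF .\tag{4.26}$$
Now $e^{\eta\mathcal V(y)}-e^{\eta\mathcal V(x)}\le\eta e^{\eta\mathcal V(y)}(\mathcal V(y)-\mathcal V(x))$. Hence the expected increment of $e^{\eta\mathcal V}$ along the modified chain is non-positive when $\mathcal V(x)\ge17\eta R$.

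For any $x$ we have $\mathcal V(y)\le2\mathcal V(\rho x)+2\sum_jb_j\xi_j^2$. Since $\prod_j(1-4\eta b_j)^{-1/2}\le e^{4\eta\sum_jb_j}$,
$$Ee^{\eta\mathcal V(y)}\le\exp\big(2\eta\max(\mathcal V(x),\eta R)+4\eta^2R\big).\tag{4.27}$$
When $\mathcal V(x)\le17\eta R$, the expected increment is therefore at most $e^{38\eta^2R}$. By optional stopping, the modified chain reaches $\{\mathcal V\ge R/8\}$ within $N_s$ steps with probability at most
$$(N_s+1)\,e^{38\eta^2R-\eta R/8}\le(N_s+1)\,e^{-\eta R/12}.$$

Driven by the same random variables, the two chains agree until a proposal has $\mathcal V(y)>R/2$. From a state with $\mathcal V(x)\le R/8$, (4.27) and Markov's inequality bound the probability of such a proposal by $e^{-\eta R/4+4\eta^2R}\le e^{-\eta R/12}$. A union bound completes the proof. ∎

#### 4.4.3 Completion of the proof

We fix the constants in the following order.

1. By (4.19), choose $r\le r_1$ so that $|h|_N\le r$ implies $\|h\|_{C^1}\le\varepsilon/2$. Put $R=r^2T$.
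2. By (4.19), choose $K_0$ so small that $\sum_jb_j\le\eta R$ for large $N$.
3. By Theorem 2.3, choose $\varepsilon_1\le\varepsilon_0$ so that (3.1) implies $\|\Phi_*\|_{C^1}\le\varepsilon/2$ and $\|\Phi_*\|^2_{\mathcal H}\le\eta r^2$. Then $\mathcal V(0)\le\eta R$.

By Lemma 4.5, the remaining hypothesis of Lemma 4.6 holds on events of $P^N_{\Phi_0}$-probability tending to one. These events do not depend on the step sizes.

Let $c=\eta r^2/30$ and $N_s=\lfloor e^{cT}\rfloor$. For large $N$, Lemma 4.6 shows that with $\mathbf P$-probability at least $1-e^{-cT}$ we have $|\Theta_i-\Phi_*|_N\le r$ for all $i\le N_s$. On this event $\|\Theta_i\|_{C^1}\le\varepsilon$ for all $i\le N_s$. ∎
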